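# A Short Proof of the Two-Switch Property of Optimal Guidance with Time-Varying Acceleration Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the two-switch theorem of Nahum and Shaferman for linear-quadratic guidance with a hard time-varying command bound. The theorem concerns the margin between the bound and the magnitude of the unsaturated command. If the margin is positive at zero time-to-go, and its two terms satisfy smoothness and third-derivative sign conditions, then it has at most two roots. The original proof examines fifteen cases. The present proof has no cases and uses only the mean value theorem and the definition of convexity. It replaces the smoothness and third-derivative conditions by the weaker requirement that the margin be continuous and have a convex derivative, and it also shows that the saturated set is empty or a single interval. For the linearized, fixed-time problem with a continuous positive bound, the optimal controller is verified directly, including its existence and uniqueness. Under the same conditions on the margin, the three known expressions for the terminal miss follow from one formula.

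## I. Introduction

Command saturation divides an optimal trajectory into saturated and unsaturated arcs. An analytical description of the optimal controller therefore requires the number and order of these arcs. When the bound varies with time, neither is evident from the problem formulation.

Without a bound, minimizing a quadratic cost on the miss distance and the control effort leads to the Optimal Guidance Law (OGL) of Cottrell [1]. Rusnak and Meir [2, 3] added a constant hard bound. They found that saturating the unbounded law is optimal for minimum-phase missiles.

Nahum and Shaferman [4] allowed the bound to vary with time and obtained the Bounded Optimal Guidance Laws (BOGLs). Their solution rests on a two-switch theorem [4, Appendix B, Proposition 1]. Under smoothness conditions, two third-derivative inequalities, and a strict inequality at the final time, the magnitude of the unsaturated command meets the bound at most twice. Their proof uses Rolle's theorem, two of its corollaries, and a table of fifteen derivative sign combinations, one of which is subdivided. It is the only earlier proof of the theorem known to the present author.

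Related switching counts have been obtained for other problems. Nataf and Shaferman [5] bounded the number of switches in powered descent by the degree of a polynomial. Azaryahu and Shaferman [6] obtained at most two switches in an intercept-angle problem with a constant bound and a monotonic influence function. Neither argument covers the theorem of [4], where the margin need not be polynomial or monotonic.

The tools used here are classical. Restrictions on the sign changes of a function with a convex derivative belong to the theory of higher-order convexity, developed by Popoviciu [7] and treated by Karlin and Studden [8] and Bullen [9]. The interpretation of saturation as a projection is also standard; see, for example, Bauschke et al. [10]. No novelty is claimed for these ideas, and no result of Refs. [1–10] is assumed in the proofs.

This paper replaces the fifteen cases by one observation. A function that starts positive and has three roots must have a negative slope followed by two zero slopes, which is impossible if the slope is convex. Written with inequalities, the same argument also gives the order of the arcs. The complete proof of the theorem is in Sec. IV.B and does not depend on the other derivations. These are included so that the optimal controller and the terminal-miss formulas of [4] are also established in full.

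Section II specifies the linear model, and Sec. III reduces the problem to a scalar one. Section IV contains the results and their proofs, and Sec. V concludes. The Appendix verifies the hypotheses for zero-order and first-order missile dynamics.

## II. Model Derivation

The model is the linearized engagement of [4]. Let $y$ be the relative displacement normal to the initial line of sight, and let $a_M$ and $a_T$ be the missile and target accelerations. With constant projection coefficients $K_M$ and $K_T$,

$$
\ddot y=K_Ta_T-K_Ma_M \tag{1}
$$

The accelerations are outputs of linear time-invariant systems of arbitrary order, with states $\mathbf x_M,\mathbf x_T$ and commands $u,w$, respectively. The target command $w$ is a known integrable function. Stacking the states gives

$$
\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf bu+\mathbf cw,\qquad
\mathbf x=\begin{bmatrix}y&\dot y&\mathbf x_T^T&\mathbf x_M^T\end{bmatrix}^T,\qquad y=\mathbf D\mathbf x \tag{2}
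$$

where $\mathbf A,\mathbf b,\mathbf c$ are constant and $\mathbf D=[1\ \ 0\ \cdots\ 0]$.

The final time $t_f$ is fixed, and the current time-to-go is $t_{go}=t_f-t\in(0,t_{go}^{initial}]$. Write $I=(0,t_{go}^{initial})$ and $\bar I=[0,t_{go}^{initial}]$. Below, $u$ is regarded as a function of the time-to-go variable $\xi$, and primes denote derivatives with respect to $\xi$.

## III. Guidance Problem Formulation and Order Reduction

Let $\alpha>0$, and let the bound $u_{\max}$ be continuous and positive on $\bar I$. A command is admissible if it is measurable and $|u|\le u_{\max}$ on $[0,t_{go}]$. The cost to be minimized is

$$
\mathcal J(u)=\frac\alpha2\,y^2(t_f)+\frac12\int_0^{t_{go}}u^2\,\mathrm d\xi \tag{3}
$$

As in [4], the problem is reduced by terminal projection [11]. Variation of constants in Eq. (2) gives

$$
y(t_f)=Z(t)+\int_0^{t_{go}}\varphi u\,\mathrm d\xi \tag{4}
$$

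where the Zero-Effort Miss (ZEM) and the continuous influence function are

$$
Z(t)=\mathbf D\mathrm e^{\mathbf At_{go}}\mathbf x(t)+\int_t^{t_f}\mathbf D\mathrm e^{\mathbf A(t_f-\tau)}\mathbf c\,w(\tau)\,\mathrm d\tau,\qquad
\varphi(\xi)=\mathbf D\mathrm e^{\mathbf A\xi}\mathbf b \tag{5}
$$

## IV. Bounded Optimal Guidance Laws

### A. Optimal Controller Derivation

The form of the controller was obtained in [4] from the minimum principle. Here it is verified by the standard expansion of a convex quadratic cost. Let $\operatorname{sat}(x)=\max\{-1,\min\{x,1\}\}$ and $\operatorname{sign}(0)=0$.

**Proposition 1.** *In the setting of Sec. III, the equation*

$$
F(z)\triangleq z+\int_0^{t_{go}}|\varphi|\min\{\alpha z|\varphi|,\,u_{\max}\}\,\mathrm d\xi=|Z(t)| \tag{6}
$$

*has exactly one solution $z\ge0$. Set $\bar Z(t_f)=z\operatorname{sign}[Z(t)]$. Then*

$$
\bar u^*=-u_{\max}\operatorname{sat}\left[\frac{\alpha\bar Z(t_f)\varphi}{u_{\max}}\right] \tag{7}
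$$

*is the unique optimal command, up to a null set, and it yields $y(t_f)=\bar Z(t_f)$.*

*Proof.* The function $F$ is continuous and strictly increasing, with $F(0)=0$ and $F(z)\ge z$. Hence $z$ exists and is unique. The command in Eq. (7) is admissible and satisfies

$$
\varphi\bar u^*=-\operatorname{sign}[Z(t)]\,|\varphi|\min\{\alpha z|\varphi|,\,u_{\max}\}
$$

so Eqs. (4) and (6) give $y(t_f)=\bar Z(t_f)$. For any admissible command $\bar u^*+\delta$, it follows that

$$
\mathcal J(\bar u^*+\delta)-\mathcal J(\bar u^*)
=\int_0^{t_{go}}\left[\bar u^*+\alpha\bar Z(t_f)\varphi\right]\delta\,\mathrm d\xi
+\frac12\int_0^{t_{go}}\delta^2\,\mathrm d\xi
+\frac\alpha2\left(\int_0^{t_{go}}\varphi\delta\,\mathrm d\xi\right)^2 \tag{8}
$$

The bracket vanishes where $|\bar u^*|<u_{\max}$. The bracket and $\delta$ are both nonpositive where $\bar u^*=u_{\max}$, and both nonnegative where $\bar u^*=-u_{\max}$. Thus all three terms are nonnegative, and the second is positive unless $\delta=0$ almost everywhere. ∎

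### B. The Switching Times-to-Go

The command can enter or leave saturation only at a root of the margin

$$
\ell(\xi)\triangleq u_{\max}(\xi)-\alpha|\bar Z(t_f)|\,|\varphi(\xi)| \tag{9}
$$

The two-switch theorem of [4] asserts that $\ell$ has at most two roots in $\bar I$ under the following hypotheses. The functions $\ell,\ell',\ell''$ are continuous on $\bar I$ and differentiable on $I$, and

$$
u_{\max}'''\ge0\ \text{ on } I,\qquad |\varphi|'''\le0\ \text{ on } I,\qquad u_{\max}(0)>\alpha|\bar Z(t_f)|\,|\varphi(0)| \tag{10}
$$

Whatever the value of $\bar Z(t_f)$, these hypotheses give $\ell'''\ge0$ on $I$ and $\ell(0)>0$. They therefore imply that

$$
\ell \text{ is continuous on }\bar I,\qquad \ell' \text{ exists and is convex on } I,\qquad \ell(0)>0 \tag{11}
$$

The proof uses only Eq. (11) and the following classical theorem.

**Theorem 1 (Mean Value Theorem).** *If $f$ is continuous on $[a,b]$ and differentiable on $(a,b)$, where $a<b$, then $f(b)-f(a)=(b-a)f'(\eta)$ for some $\eta\in(a,b)$.*

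**Proposition 2 (Two-Switch Theorem).** *Let $\ell$ be any function satisfying Eq. (11). For all $\xi_1<\xi_2<\xi_3$ in $\bar I$,*

$$
\ell(\xi_1)\le0\ \text{ and }\ \ell(\xi_3)\le0\quad\Longrightarrow\quad\ell(\xi_2)<0 \tag{12}
$$

*In particular, $\ell$ has at most two roots in $\bar I$.*

*Proof.* Suppose that $\ell(\xi_1)\le0$, $\ell(\xi_2)\ge0$, and $\ell(\xi_3)\le0$. Since $\ell(0)>0$, we have $\xi_1>0$. The mean value theorem on $[0,\xi_1]$, $[\xi_1,\xi_2]$, and $[\xi_2,\xi_3]$ gives points $\eta_1<\eta_2<\eta_3$ in $I$ with

$$
\ell'(\eta_1)<0,\qquad \ell'(\eta_2)\ge0,\qquad \ell'(\eta_3)\le0
$$

Write $\eta_2=\mu\eta_1+(1-\mu)\eta_3$ with $0<\mu<1$. Convexity gives $\ell'(\eta_2)\le\mu\ell'(\eta_1)+(1-\mu)\ell'(\eta_3)<0$, a contradiction. This proves Eq. (12), which any three roots would violate. ∎

This establishes the theorem of [4] at full strength, including tangential roots and a root at the endpoint $t_{go}^{initial}$. The order of the arcs follows at once.

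**Corollary 1.** *In the setting of Sec. III, suppose that the margin satisfies Eq. (11). Then the set $S\subseteq[0,t_{go}]$ on which $|\bar u^*|=u_{\max}$ is either empty or an interval $[s_1,s_2]$ with $0<s_1\le s_2\le t_{go}$. In the latter case, $\ell<0$ on $(s_1,s_2)$.*

*Proof.* By Eq. (7), $S=\{\xi\in[0,t_{go}]:\ell(\xi)\le0\}$. This set is closed and excludes zero. By Eq. (12), $\ell$ is negative strictly between any two of its points. ∎

There is thus at most one saturated arc, and the final arc is unsaturated. When $S$ is nonempty, continuity gives $\ell(s_1)=0$, and also $\ell(s_2)=0$ if $s_2<t_{go}$.

The Appendix shows that, for zero-order and first-order strictly proper missile dynamics, Eq. (11) holds for every continuous positive bound with a convex derivative.

### C. Calculating the Terminal ZEM

Assume Eq. (11), and set $s_1=s_2=t_{go}$ if $S$ is empty. Define

$$
I_1(s)=-\int_0^su_{\max}|\varphi|\,\mathrm d\xi,\qquad I_2(s)=\int_0^s\varphi^2\,\mathrm d\xi \tag{13}
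$$

These are the integrals of [4] when $\varphi\le0$, which is the sign used there. By Corollary 1, the minimum in Eq. (6) equals $u_{\max}$ on $(s_1,s_2)$ and $\alpha z|\varphi|$ outside $[s_1,s_2]$. Collecting the terms in $z$ and multiplying by $\operatorname{sign}[Z(t)]$ yields

$$
\bar Z(t_f)=\frac{Z(t)+\operatorname{sign}[Z(t)]\left[I_1(s_2)-I_1(s_1)\right]}{1+\alpha\left[I_2(t_{go})-I_2(s_2)+I_2(s_1)\right]} \tag{14}
$$

This formula contains the three expressions of [4]:

- If $s_1<s_2<t_{go}$, saturation lies ahead, and it is Eq. (36) of [4].
- If $s_1<s_2=t_{go}$, the command is currently saturated, and it is Eq. (39) of [4].
- If $s_1=s_2$, no saturated arc remains, and it is Eq. (41) of [4].

As in [4], the endpoints $s_1,s_2$ depend on $\bar Z(t_f)$. The latter is determined uniquely by Eq. (6), without prior knowledge of the arcs.

### D. Difference Between the BOGL and the OGL

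With the saturation removed, the proof of Proposition 1 gives the OGL and its terminal ZEM:

$$
u^*=-\alpha Z(t_f)\varphi,\qquad Z(t_f)=\frac{Z(t)}{1+\alpha I_2(t_{go})} \tag{15}
$$

Substituting $\min\{\alpha z|\varphi|,u_{\max}\}=\alpha z|\varphi|-\max\{-\ell,0\}$ into Eq. (6) gives the identity

$$
|\bar Z(t_f)|-|Z(t_f)|=\frac{1}{1+\alpha I_2(t_{go})}\int_0^{t_{go}}|\varphi|\max\{-\ell,0\}\,\mathrm d\xi \tag{16}
$$

The integrand is continuous and nonnegative, and $\ell<0$ forces $\varphi\ne0$. Hence $|\bar Z(t_f)|>|Z(t_f)|$ exactly when $\ell$ is negative somewhere in $[0,t_{go}]$. Under Eq. (11), this is equivalent to $s_1<s_2$.

In that event, Eqs. (7) and (15) give $|\bar u^*|>|u^*|$ wherever the BOGL is unsaturated and $\varphi\ne0$. For the two missile models of the Appendix, this includes the whole unsaturated arc preceding saturation, which is the comparison proved in [4, Sec. IV.D].

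**Remark 1.** The same section of [4] comments that the BOGL reduces to the saturated OGL when the engagement starts in saturation. That comment is separate from the results above, and it can fail when only the BOGL starts saturated. Take $\alpha=1$, $\varphi=-\xi$, $u_{\max}=2+\xi^2$, and $t_{go}=2$. Then

$$
F(3)=3+\int_0^13\xi^2\,\mathrm d\xi+\int_1^2\xi(2+\xi^2)\,\mathrm d\xi=\frac{43}{4}
$$

For $43/4<Z(t)<11$, we have $z>3$, so $\bar u^*(2)=u_{\max}(2)=6$. However, $u^*(2)=6Z(t)/11<6$.

### E. A Necessary Condition for Interception

By Eq. (4) and the triangle inequality, every admissible command satisfies $|y(t_f)|\ge|Z(t)|-|I_1(t_{go})|$. A miss of at most $m$ therefore requires

$$
|I_1(t_{go})|\ge|Z(t)|-m \tag{17}
$$

which is the condition of [4, Sec. IV.E].

## V. Conclusions

The two-switch theorem of Nahum and Shaferman was proved by comparing three slopes, without a case analysis. The proof requires only a continuous margin that is positive at zero time-to-go and has a convex derivative. For the linearized problem with a continuous positive bound, the same conditions give at most one saturated arc and a single formula for the terminal ZEM. Existence and uniqueness of the optimal command, and its comparison with the unbounded law, were obtained from one monotone scalar equation and an expansion of the cost.

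## Appendix: Influence Functions and Verification of the Hypotheses

Integrating Eq. (1) twice gives

$$
y(t_f)=y(t)+\dot y(t)\,t_{go}+\int_t^{t_f}(t_f-\tau)\left[K_Ta_T(\tau)-K_Ma_M(\tau)\right]\mathrm d\tau \tag{18}
$$

### A. Zero-Order Missile Dynamics

Here $a_M=u$, so $\varphi_0(\xi)=-K_M\xi$. Thus $\varphi_0(0)=0$, and $|\varphi_0|'=|K_M|$ is concave on $I$.

### B. First-Order Missile Dynamics

Here $\tau_M\dot a_M+a_M=u$ with $\tau_M>0$. Substituting the solution of this equation into Eq. (18) and exchanging the order of integration gives

$$
\varphi_1(\xi)=-\frac{K_M}{\tau_M}\int_0^\xi(\xi-\eta)\,\mathrm e^{-\eta/\tau_M}\,\mathrm d\eta
=-K_M\left(\tau_M\mathrm e^{-\xi/\tau_M}+\xi-\tau_M\right) \tag{19}
$$

The integral is positive for $\xi>0$. Thus $\varphi_1(0)=0$, and $|\varphi_1|'=|K_M|(1-\mathrm e^{-\xi/\tau_M})$ is concave on $I$.

### C. Conditions on the Bound

In both models, $\varphi(\xi)\ne0$ for $\xi>0$ unless $K_M=0$, in which case $\bar u^*=0$ and no saturation occurs. Moreover, $\ell$ is continuous, $\ell(0)=u_{\max}(0)>0$, and

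$$
\ell'=u_{\max}'-\alpha|\bar Z(t_f)|\,|\varphi|'
$$

is convex whenever $u_{\max}'$ exists and is convex on $I$. Equation (11) then holds for every value of $\bar Z(t_f)$. This covers all positive polynomial bounds with $u_{\max}'''\ge0$ on $I$, including parabolic ones, and the exponential bounds $C\mathrm e^{\kappa\xi}$ with $C>0$ and $\kappa\ge0$.
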